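\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Grid}{\mathit{Grid}}

\title{Near-Optimal Welfare for DSL Agents with Arbitrary Partial Knowledge:\\ Informed Sybil Attacks in Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sybil (false-name) attacks rule out efficient combinatorial auctions in dominant strategies. Gafni and Tennenholtz showed that discrete VCG regains efficiency when bidders follow DSL, a refinement of max-min, and know nothing about the other bids. They left open the case of partial knowledge, in which VCG can lose almost all of the welfare. We let each agent play a pure DSL action with respect to an \emph{arbitrary} set of competing bid vectors, provided that the set contains the true one.

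Our main result is that one auction works for all such sets at once. It is a first-price package auction with bid increment $\delta$, replaced with probability $\eta$ by a random posted price. With $m$ items, general valuations and unlimited false names, its expected welfare is at least $(1-\eta)(\OPT-m\delta)$, and $\eta,\delta>0$ may be arbitrarily small. False names never help an agent. For bounded valuations on a grid and small enough $\delta$ and $\eta$, the allocation is exactly optimal with probability at least $1-\eta$. We also show:
\begin{itemize}
\item Randomization is essential. Among deterministic mechanisms in which DSL actions always exist, the best welfare ratio lies between $1/\sqrt{2m}$ and $1/\sqrt m$, up to an arbitrarily small additive loss.
\item DSL cannot be relaxed to undominated strategies. Under that notion no bounded mechanism, even a randomized one, guarantees $99\%$ of the optimal welfare.
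\item With bounded grid valuations, a bounded number of agents and suitable parameters, the auction has a pure DSL equilibrium in every finite information structure.
\end{itemize}
\end{abstract}

\section{Introduction}

Consider a cautious bidder in an online auction, who can open as many accounts as she likes. She has no probabilistic model of her rivals, but she does know some things. She may have seen the earlier bids, learned a rival's spending limit, or heard that nobody wants a certain item on its own. The seller knows neither which accounts are hers nor what she has learned. Can the goods still be allocated efficiently?

We model caution by the DSL (distinguishable safety level) notion, which Gafni and Tennenholtz \cite{GT} brought to mechanism design from the discrimin order of \cite{DF}. A DSL agent compares two actions by their worst cases, after discarding the states in which they give her the same utility. The main theorem of \cite{GT} is that discrete VCG maximizes welfare against DSL Sybil attackers. It relies on each attacker considering \emph{every} vector of competing bids possible. In their last open question, the authors ask what a DSL agent does when she has partial knowledge, for example when agents arrive one after another.

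Knowledge removes the very states that deter an attack, and a single informed attacker destroys the guarantee of VCG (Example~\ref{ex:vcg}). One might conclude that the efficiency found in \cite{GT} comes from ignorance and has little to do with caution. We show that in a different auction caution is enough, whatever the agents know.

\subsection{Reasoning under Partial Knowledge}

We describe what an agent knows by the set of competing bid vectors that she has not ruled out. If this set contains all vectors, we recover the model of \cite{GT}. If it contains only the true one, DSL means best response, and a profile of DSL actions is a pure Nash equilibrium. A guarantee for all sets therefore covers both extremes, as well as markets in which agents are informed to very different degrees.

Several lines of work share parts of this view. Chen and Micali \cite{CM15,CM16} use set-valued beliefs about the other players' valuations to obtain revenue guarantees. De Castro and Yannelis \cite{CY} show that max-min preferences make efficient allocations incentive compatible, in a given information structure with a fixed set of agents. Nehama \cite{Neh} studies equilibria under another refinement of max-min. Closest in motivation is the RAT-degree of Hartman, Segal-Halevi and Tao \cite{HST}, which counts how many reports an agent must know before she has a safe and profitable manipulation. Eliaz and Gonen \cite{EG} recently gave a polynomial-time $O(\sqrt m)$-approximate combinatorial auction in which she must know all the other reports. These works ask how much knowledge truthfulness can withstand, with one identity per agent. We allow informed agents to manipulate, under any number of identities, and bound the welfare that results.

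\subsection{Package Auctions, False Names, and Welfare}

No false-name-proof combinatorial auction is efficient \cite{YSM}, and under mild further assumptions a deterministic one has worst-case welfare ratio at most $2/(m+1)$ \cite{Iwa}. Apart from \cite{GT}, the positive welfare results for VCG restrict the valuations, to near-submodular ones \cite{AV} or to single-minded bidders for two identical items \cite{GLT}. Selling items separately gives a constant ratio in Bayesian equilibrium when there are no complements \cite{FFGL}.

Our starting point is the first-price package auction. It gives no reason to use false names \cite{DM}, and its equilibria in profit-target bids, which shade all bundles by the same amount, are efficient and lie in the core \cite{BW}. However, nothing makes an agent choose such a bid. Agents who can only win together may all stay out, and a pure Nash equilibrium can have a $1/m$ fraction of the optimal welfare (see, e.g., \cite{Har}). Partial knowledge adds another difficulty: an agent may shade different bundles by different amounts, because they win in different states.

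We address both problems with a rare random posted price, which we call a \emph{probe}. Its ingredients have precedents. Random prices go back to \cite{BDM}, and low-probability stages that create strict incentives appear in \cite{AMa,NST}. Halving each identity's share whenever another identity appears is the method of Mazorra and Della Penna \cite{MD}. The probe does not induce truthful bids. Together with the DSL condition, it ensures that whenever an agent would clearly prefer some purchase to her \emph{realized} outcome, either she offers that price or many other bids do. A matching argument turns this property of single agents into a guarantee for all coalitions.

\subsection{Our Results}

Section~\ref{sec:def} defines DSL under partial knowledge. Throughout, actions are pure, the welfare guarantees assume that knowledge is correct, and agents evaluate the mechanism's own coin tosses in expectation. Section~\ref{sec:barriers} shows why VCG, deterministic mechanisms and undominated strategies do not suffice. Appendix~\ref{app:greedy} gives a deterministic mechanism that matches our bound up to a factor of $\sqrt2$. Table~\ref{tab} summarizes the welfare ratios.

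\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Agents & Mechanism & Worst-case ratio\\
\midrule
DSL, no knowledge & discrete VCG & $1$ \cite{GT}\\
DSL, arbitrary knowledge & VCG & $0$\\
DSL, arbitrary knowledge & best deterministic & between $1/\sqrt{2m}$ and $1/\sqrt m$\\
DSL, arbitrary knowledge & probed first-price & at least $1-\eta$, for any $\eta>0$\\
Undominated & any bounded & at most $0.99$\\
\bottomrule
\end{tabular}
\caption{Welfare under Sybil attacks with quasi-linear agents. The DSL rows concern mechanisms in which DSL actions exist, and our guarantees omit an additive loss of $m\delta$.}
\label{tab}
\end{table}

Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. Besides welfare, it shows that the outcome is approximately in the core with respect to the true preferences, which also bounds the revenue from below. That part does not need quasi-linear utilities. It allows private budgets, which obstruct efficient dominant-strategy auctions even without false names \cite{DLN}.

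Section~\ref{sec:relations} describes how an informed agent bids. If her valuation is bounded and she knows that the number of competing bids is below a parameter of the auction, she secures approximately the smallest Vickrey payoff she considers possible, and earns about that much in every state. That section also proves the existence of equilibria.

\section{DSL with Partial Knowledge: Definition}
\label{sec:def}

There is a set $M$ of $m$ items and there are $n$ agents. The type of agent $i$ is a function $w_i(S,p)$, her utility for receiving $S\subseteq M$ and paying $p\ge0$. We assume that $w_i(\emptyset,0)=0$, that $w_i(S,0)\ge 0$, and that $w_i(S,p)$ is non-increasing in $p$ and negative for large $p$. A budget can be expressed as a large penalty for exceeding it. The agent is \emph{quasi-linear} if $w_i(S,p)=v_i(S)-p$ for a valuation $v_i$. For a set $C$ of quasi-linear agents, $\OPT(C)$ is the maximum of $\sum_{i\in C}v_i(S_i)$ over disjoint bundles, and $\OPT$ is this value for the set of all agents.

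A \emph{mechanism} specifies a set of possible bids. It maps each finite list of bids to a possibly random outcome, consisting of disjoint bundles and non-negative payments for the entries of the list. An \emph{action} is a finite list of bids, and the empty list is abstention. The mechanism receives the concatenation of the agents' actions and does not see where one ends and the next begins. An agent receives the union of her entries' bundles and pays the sum of their payments.

A \emph{nature state} $z$ of an agent consists of the list of bids before hers and the list of bids after hers. We write $u_i(a,z)$ for her expected utility from action $a$ in state $z$, and drop the index when it is clear. Abstention has utility $0$.

\begin{definition}
A \emph{knowledge set} is any non-empty set $K$ of nature states. For actions $a,a'$, let $D=\{z\in K: u(a,z)\ne u(a',z)\}$. We say that $a'$ \emph{beats} $a$ on $K$ if $D\neq\emptyset$ and
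\[
\inf_{z\in D}u(a',z)>\inf_{z\in D}u(a,z).
\]
An action is \emph{DSL on $K$} if no action beats it. Given a profile of actions, an agent is an \emph{informed DSL agent} if her action is DSL on some knowledge set that contains her realized state. If this holds for all agents, we have an \emph{informed DSL profile}.
\end{definition}

When $K$ is the set of all states, this is the pure DSL notion of \cite{GT}. We do not require the knowledge sets to be finite, to have a product form, or to be related to each other. An agent need not believe that the others are rational.

An action is \emph{safety level} on $K$ if it maximizes $\inf_{K}u(a,\cdot)$. An action with a strictly higher infimum than $a$ beats $a$, so DSL actions are safety level. Likewise, an action with a strictly lower infimum cannot beat $a$. We use two further properties.

\begin{lemma}
\label{lem:dsl}
Suppose that for every action $a$, the function $u(a,\cdot)$ takes finitely many values on $K$.
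\begin{enumerate}
\item[(a)] Let $a$ be DSL on $K$, let $z^*\in K$, and put $U=u(a,z^*)$. Suppose that $a'$ satisfies, for each $z\in K$,
\[
u(a',z)\ge u(a,z)\qquad\text{or}\qquad u(a',z)>U.
\]
Then $u(a',z^*)=U$. In particular, $U\ge0$.
\item[(b)] Beating is transitive. Let $F$ be a finite set of actions such that for every action that is non-negative on $K$, some member of $F$ is at least as good in every state of $K$. Then $F$ contains an action that is DSL on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The hypothesis gives $u(a',z^*)\ge U$. If this is strict, then $z^*\in D$, so $\min_D u(a,\cdot)\le U$. Let $z$ minimize $u(a',\cdot)$ over $D$. Either $u(a',z)>U$ or $u(a',z)>u(a,z)$. In both cases $a'$ beats $a$, a contradiction. If $U$ were negative, abstention would satisfy the hypothesis and violate the conclusion.

(b) Consider the least $x$ at which the sets $\{z\in K:u(a',z)\le x\}$ and $\{z\in K:u(a,z)\le x\}$ differ. It is the least utility that either action has on $D$, and $a'$ beats $a$ exactly when the first set is contained in the second at this $x$. Thus beating is a lexicographic comparison by inclusion, and is transitive. Also, an action beats any action that it matches or exceeds in all states of $K$ and exceeds in one.

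Some member of $F$ is non-negative on $K$, because abstention is. Among such members choose $a$ that is beaten by none of the others. If an action $a'$ beat $a$, it would be non-negative on $K$, and the member of $F$ that is at least as good as $a'$ would beat $a$ as well.
\end{proof}

Part (a) is what connects worst-case reasoning to the realized state, which need not be the worst one. A DSL agent accepts any gain at $z^*$, however small, as long as the states in which she loses remain better than $z^*$ was.

\section{Barriers for Prominent Mechanisms and Solution Concepts}
\label{sec:barriers}

All agents in this section are quasi-linear.

\subsection{VCG}

The familiar false-name attack (see \cite{YSM,AM}) becomes safe with little knowledge.

\begin{example}
\label{ex:vcg}
There are two items, and two agents who value only the pair, at $H>1$ and at $1$. The first bids truthfully. The second knows that she faces one bid, for the pair only, of at most $H$. She submits two bids of $H+1$, one for each item. In every state she considers possible, VCG gives her both items for free, so her action is DSL. The first agent's bid is a best response to it. The welfare is $1$, while $\OPT=H$.
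\end{example}

\subsection{Deterministic Mechanisms}

A guarantee for DSL actions is empty if there are none. We call a mechanism \emph{playable} if a DSL action exists for every valuation and every knowledge set.

\begin{theorem}
\label{thm:det}
Let $m\ge2$ and $x>0$. Every playable deterministic mechanism has an informed DSL profile with $\OPT\ge x$ and welfare at most $\OPT/\sqrt m$. Every playable randomized mechanism has an informed DSL profile whose allocation is suboptimal with positive probability. Both statements hold with all values in $\{0,x,x\sqrt m\}$.
\end{theorem}

\begin{proof}
A large agent values $M$ at $x\sqrt m$ and all other bundles at $0$. She comes first and plays an action $t$ that is DSL on the set of all states. For each item $g$, the small agent $g$ has value $x$ for the bundles containing $g$, and $0$ for the rest. Let $z$ be the state with $t$ before the agent and nothing after her.

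Case 1: No small agent has an action of positive utility in $z$. Then abstention is DSL on $\{z\}$ for each of them. If all $m$ are present and abstain, their knowledge is correct. The welfare is at most $x\sqrt m$, while $\OPT=xm$.

Case 2: Some small agent $g$ has an action of positive utility in $z$. Let only she and the large agent be present, and let her play a DSL action on $\{z\}$. This is a best response, so its utility is positive. Since payments are non-negative, she receives $g$ with positive probability, and surely if the mechanism is deterministic. When she does, the welfare is $x$, while $\OPT=x\sqrt m$.
\end{proof}

As $x$ is arbitrary, allowing a fixed additive loss does not improve the ratio.

\subsection{Undominated Strategies}

An action is \emph{undominated} if no action is at least as good in all nature states and better in one. Following \cite{Jac}, a mechanism is \emph{bounded} if, for every valuation and action, some undominated action is at least as good in all states. Part~1 of Theorem~\ref{thm:main} implies that our auction is bounded. The next result applies the splitting attack of \cite{YSM} without assuming dominant strategies.

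\begin{theorem}
\label{thm:undom}
With two items, every bounded mechanism, possibly randomized, has valuations and a profile of undominated actions with expected welfare below $0.99\cdot\OPT$.
\end{theorem}

\begin{proof}
Suppose otherwise. Let $t$ be an undominated action of an agent who values only the pair, at $1$. For $g=1,2$, consider an agent who cares only about item $g$. Let $\ell_g$ be an undominated action for value $1/8$ that is always at least as good as abstention. Let $k_g$ be an undominated action for value $1$ that is, for this value, always at least as good as $\ell_g$.

In the profile $(\ell_1,k_2,t)$ we have $\OPT=9/8$. If the first agent gets her item with probability $q$, the expected welfare is at most $1+q/8$, so $q\ge0.91$. Her expected payment is at most $q/8$. An agent of value $1$ therefore obtains at least $7q/8>0.79$ from $\ell_1$ in this state, and hence also from $k_1$. The same argument applies to $(k_1,\ell_2,t)$. So in the profile $(k_1,k_2,t)$, if agent $g$ gets her item with probability $q_g$, her expected payment is at most $q_g-0.79$.

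Now let an agent who values only the pair, at $1/2$, face $t$ alone. By submitting $k_1$ followed by $k_2$ she obtains at least
\[
\tfrac12(q_1+q_2-1)-(q_1+q_2-1.58)\ge0.08 .
\]
Some undominated action does as well, and so wins the pair with probability at least $0.16$. The expected welfare is then at most $0.92$, while $\OPT=1$, a contradiction.
\end{proof}

\section{Main Result: The Probed First-price Auction under False-name Attacks}
\label{sec:main}

We now define our auction, and point out three features of the definition. (1) A bid includes a ranking of bundles, used only to break ties, so that false names give no advantage even in ties. (2) Each additional bid that accepts a probe at least halves the chance that any given bid is served. (3) A probe is canceled when too many bids accept it. This keeps the set of utilities of an action finite, although the number of rivals is unbounded.

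\begin{definition}
Let $\Grid(\delta)=\{0,\delta,2\delta,\dots\}$. The \emph{probed first-price auction} has parameters $\delta>0$, $\eta\in(0,1/2]$ and an integer $L\ge m$. A bid is a function $b:2^M\to\Grid(\delta)$ with $b(\emptyset)=0$, together with a strict ranking of all bundles, including $\emptyset$. Given bids $b_1,\dots,b_N$, exactly one of two stages is run.

\emph{Auction stage} (probability $1-\eta$). Consider the tuples $(X_1,\dots,X_N)$ of disjoint bundles that maximize the total bid $\sum_j b_j(X_j)$. Items may remain unsold. Keep the tuples whose $X_1$ is best in the first bid's ranking, then those whose $X_2$ is best in the second bid's ranking, and so on. In the remaining tuple, bid $j$ receives $X_j$ and pays $b_j(X_j)$.

\emph{Probe stage} (probability $\eta$). Draw a uniformly random non-empty bundle $S$, and independently a price $p$ that equals $k\delta$ with probability $2^{-k}$, for $k\ge1$. Bid $j$ \emph{accepts} the probe $(S,p)$ if $b_j(S)\ge p$. If $r$ bids accept, then each of them is chosen to buy $S$ at price $p$ with probability
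\[
f(N,r)=\begin{cases}2^{-\min\{N,\,L+r\}}& r\le L,\\ 0& r>L.\end{cases}
\]
These events are mutually exclusive, and their total probability is at most $r2^{-r}\le1/2$. Nothing else is sold or paid.
\end{definition}

For a type $w$, let $h(S)$ be the largest $p\in\Grid(\delta)$ with $w(S,p)>0$, or $0$ if there is none. A bid $c$ is \emph{cautious} if $c\le h$ and it ranks the bundles by decreasing $w(S,c(S))$, with ties resolved by an order on bundles that we fix once and for all. Each type has finitely many cautious bids, and they never yield negative utility.

\begin{theorem}
\label{thm:main}
The probed first-price auction has the following properties.
\begin{enumerate}
\item For every type and action, some single cautious bid is at least as good in every nature state. For every type and knowledge set, some single cautious bid is DSL.

\item Fix any profile of actions. Let $R$ be the revenue of the auction stage and $U_i$ the expected utility of agent $i$. Let $I$ be a set of informed DSL agents, with disjoint bundles $S_i$ and prices $p_i\in\Grid(\delta)$ such that $(1-\eta)\,w_i(S_i,p_i)>U_i$ for all $i\in I$. Then
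\[
\sum_{i\in I}p_i\le R.
\]
Consequently, every set $C$ of quasi-linear informed DSL agents satisfies
\begin{equation}
\label{eq:core}
(1-\eta)R+\sum_{i\in C}U_i\ \ge\ (1-\eta)\big(\OPT(C)-m\delta\big).
\end{equation}

\item With quasi-linear agents, every informed DSL profile has expected welfare at least
\[
(1-\eta)(\OPT-m\delta).
\]
If moreover all values lie in $\Grid(\epsilon)$ and $m\delta+\eta\cdot\OPT<\epsilon$, the allocation of the auction stage is exactly optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof has four steps. We first merge any Sybil attack into a single bid. We then raise this bid on one bundle, and identify the states in which the raise can hurt. Next we use the DSL condition to show that any price an agent would gladly pay is offered by her or by many others. Finally we assemble these offers into one feasible allocation.

Write $u=(1-\eta)\mu+\eta\lambda$, where $\mu$ is an agent's utility in the auction stage and $\lambda$ is her expected utility in the probe stage. The zero bid that ranks $\emptyset$ first wins nothing and accepts no probe. When analyzing one agent's choice we may therefore replace abstention by this bid, and assume that her action is non-empty. For an action $a=(b_1,\dots,b_s)$ define
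\[
B(S)=\max\Big\{\sum_{j=1}^s b_j(S_j)\ :\ S_1,\dots,S_s\text{ are disjoint with union }S\Big\}.
\]
If her bids together win $T$ in the auction stage, she pays $B(T)$, because the total bid is maximized. Also, $a$ accepts finitely many probes and $f$ takes finitely many values. So $u(a,\cdot)$ takes finitely many values, and Lemma~\ref{lem:dsl} applies to every knowledge set.

\begin{claim}[Merging]
\label{clm:merge}
Let $c$ be a cautious bid with $c\ge\min\{B,h\}$. In every state $z$:
\begin{enumerate}
\item[(i)] $\lambda(c,z)\ge\lambda(a,z)$. The inequality is strict if some probe is accepted by $c$, by no bid of $a$, and by fewer than $L$ bids of $z$.
\item[(ii)] $\mu(c,z)\ge\mu(a,z)$, unless $c$ wins a bundle $S$ with $c(S)>B(S)$.
\end{enumerate}
\end{claim}

\begin{proof}
(i) We compare the contributions of each probe $(S,p)$. Say that $z$ has $N$ bids, of which $r$ accept, and that $k$ bids of $a$ accept.

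If $k=0$, the contribution under $a$ is zero. Under $c$ it is non-negative, and it is positive if $c$ accepts and $r<L$. If $k\ge1$ and $p>h(S)$, the contribution is at most zero under $a$, and zero under $c$. If $k\ge1$ and $p\le h(S)$, then $w(S,p)>0$ and $B(S)\ge p$, so $c$ accepts. Since $f$ is non-increasing in its first argument, the probability that the agent buys under $a$ is at most
\[
k\,f(N+k,r+k)\le k\,2^{1-k}f(N+1,r+1)\le f(N+1,r+1),
\]
which is the probability that she buys under $c$.

(ii) Let $X$ be the allocation chosen under $a$, and $T$ the union of the agent's bundles in it. If $B(T)>h(T)$, then $\mu(a,z)\le0\le\mu(c,z)$. So assume $B(T)\le h(T)$, which gives $c(T)\ge B(T)$. Let $Y$ be the allocation chosen under $c$, let $S$ be her bundle in it, and assume $c(S)\le B(S)$.

Let $X'$ be obtained from $X$ by giving $T$ to the single bid $c$. Let $Y'$ be obtained from $Y$ by splitting $S$ optimally among the bids of $a$. Writing $\Sigma_a$ and $\Sigma_c$ for the total bid in the two auctions,
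\[
\Sigma_c(X')\ \ge\ \Sigma_a(X)\ \ge\ \Sigma_a(Y')\ \ge\ \Sigma_c(Y)\ \ge\ \Sigma_c(X').
\]
So equality holds throughout. Thus $c(T)=B(T)$, the allocation $X'$ is a maximizer under $c$, and $Y'$ is a maximizer under $a$.

Consider the bundles of the bids that precede the agent's. Tie-breaking under $a$ shows that they are lexicographically at least as good in $X$ as in $Y$. Tie-breaking under $c$ shows the reverse. So they coincide, and $X'$ is still available when the ranking of $c$ is consulted. Hence $w(S,c(S))\ge w(T,c(T))=\mu(a,z)$.
\end{proof}

With $c=\min\{B,h\}$ the exception in (ii) cannot occur, so this bid is at least as good as $a$ in each stage and every state. Together with Lemma~\ref{lem:dsl}(b), this proves Part~1.

\begin{claim}[Raising]
\label{clm:raise}
Let $(S,p)$ be a probe with $w(S,p)>0$. There is a bid $c$ such that in every state $z$ at least one of the following holds:
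\begin{enumerate}
\item[(i)] $u(c,z)\ge(1-\eta)\,w(S,p)$.
\item[(ii)] $u(c,z)\ge u(a,z)$, with strict inequality if $(S,p)$ is accepted by no bid of $a$ and by fewer than $L$ bids of $z$.
\end{enumerate}
\end{claim}

\begin{proof}
Start from $\min\{B,h\}$, and raise its value on $S$ to $p$ if it is lower. As $p\le h(S)$, this defines a cautious bid $c$, which accepts $(S,p)$. If $c$ wins a bundle on which it exceeds $B$, then it wins $S$ at price $p$, and (i) holds because $\lambda(c,z)\ge0$. Otherwise Claim~\ref{clm:merge} gives (ii).
\end{proof}

\begin{claim}[Coverage]
\label{clm:cover}
Let $a$ be DSL on a knowledge set that contains $z^*$. Every probe $(S,p)$ with $(1-\eta)\,w(S,p)>u(a,z^*)$ is accepted by some bid of $a$, or by at least $L$ bids of $z^*$.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:dsl}(a), $u(a,z^*)\ge0$, so $w(S,p)>0$. The bid $c$ of Claim~\ref{clm:raise} satisfies the hypothesis of Lemma~\ref{lem:dsl}(a), and hence $u(c,z^*)=u(a,z^*)$. So at $z^*$ alternative (i) fails, and (ii) holds with equality.
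\end{proof}

We turn to Part~2. For $i\in I$ we have $U_i\ge0$, so $w_i(S_i,p_i)>0$ and $S_i\neq\emptyset$. Hence $|I|\le m$. We may discard the agents with $p_i=0$, so that each $(S_i,p_i)$ is a probe. We assign to these probes distinct submitted bids that accept them. First, whenever one of agent $i$'s own bids accepts $(S_i,p_i)$, we use such a bid. These bids are distinct, since they have different owners. By Claim~\ref{clm:cover}, each remaining probe is accepted by at least $L\ge m$ bids, of which at most $m-1$ are in use when its turn comes. So the assignment can be completed. Giving each $S_i$ to its assigned bid is a feasible allocation with total bid at least $\sum_{i\in I}p_i$, and $R$ is the maximal total bid.

To derive \eqref{eq:core}, let $(O_i)_{i\in C}$ attain $\OPT(C)$ and put $\theta_i=U_i/(1-\eta)\ge0$. Let $I=\{i\in C:v_i(O_i)>\theta_i\}$, and for $i\in I$ let $p_i$ be the largest grid point strictly below $v_i(O_i)-\theta_i$. Then
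\[
R\ \ge\ \sum_{i\in I}\big(v_i(O_i)-\theta_i-\delta\big)\ \ge\ \OPT(C)-\sum_{i\in C}\theta_i-m\delta .
\]

For Part~3, the expected welfare is the expected revenue plus $\sum_iU_i$, and the expected revenue is at least $(1-\eta)R$. So the first statement follows from \eqref{eq:core} for the set of all agents. For the second, let $\mu_i,\lambda_i$ be the stage utilities at the given profile. The probe stage sells with probability at most $1/2$, so $\sum_i\lambda_i\le\OPT/2$. Dividing \eqref{eq:core} by $1-\eta\ge1/2$, the welfare of the auction stage is
\[
R+\sum_i\mu_i\ \ge\ \OPT-m\delta-\frac{\eta}{1-\eta}\sum_i\lambda_i\ \ge\ \OPT-m\delta-\eta\cdot\OPT\ >\ \OPT-\epsilon .
\]
Both this welfare and $\OPT$ lie in $\Grid(\epsilon)$, so they are equal.
\end{proof}

For values in $\Grid(\epsilon)$ that are at most $H$, exact optimality thus holds with $\delta=\epsilon/(2m)$ and any $\eta<\epsilon/(2mH)$. By Theorem~\ref{thm:det}, no playable mechanism can reduce the probability of error to zero.

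Part~2 assumes nothing about the agents outside $I$ or $C$, who may behave arbitrarily. The theorem also covers a cartel that pools its money and knowledge and acts as one DSL agent, since this is simply an agent with a general valuation and many names. For preferences that are not quasi-linear, we obtain the following.

\begin{corollary}
\label{cor:budget}
Fix $\delta$ and a finite set of types. For all small enough $\eta$, the auction-stage outcome of every informed DSL profile with these types is in the core, in the following sense. Every agent has non-negative utility, and no set of agents can find disjoint bundles and payments in $\Grid(\delta)$ that make each of them strictly better off and give the seller more than $R$.
\end{corollary}

\begin{proof}
Let $G$ be the finite set consisting of $0$ and all positive numbers $w(S,p)$, over the given types, bundles and grid prices. Choose $H\ge\max G$ and $g>0$ such that distinct members of $G$ differ by at least $g$. Take $\eta$ with $\eta H<(1-\eta)g$.

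The cautious bid $\min\{B,h\}$ is at least as good as agent $i$'s action in each stage. By Lemma~\ref{lem:dsl}(a), it is exactly as good in the realized state. So $\mu_i\ge0$, and $\mu_i\in G$. If $w_i(S_i,p_i)>\mu_i$, then
\[
(1-\eta)\,w_i(S_i,p_i)\ge(1-\eta)(\mu_i+g)>(1-\eta)\mu_i+\eta H\ge U_i,
\]
and Part~2 of Theorem~\ref{thm:main} applies.
\end{proof}

\section{Relations to Safety Level and Equilibrium}
\label{sec:relations}

In this section agents are quasi-linear, with values at most $H$. Since $\lambda\le H/2$ and $\eta\le1/2$,
\begin{equation}
\label{eq:small}
\frac{\eta}{1-\eta}\,\lambda\le\eta H .
\end{equation}

\subsection{Safety Level Strategies and the Form of DSL Actions}

Let $W_z(S)$ be the largest total bid that can be obtained by allocating items of $S$ to the bids of $z$. The \emph{Vickrey payoff} of a valuation $v$ in state $z$ is
\[
V(z)=\max_{S\subseteq M}\big\{v(S)+W_z(M\setminus S)\big\}-W_z(M).
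\]

\begin{proposition}
\label{prop:form}
Suppose that every state in $K$ has fewer than $L$ bids. Put $\pi=\inf_{z\in K}V(z)$ and $\gamma=\delta+\eta H$. Every safety level action $a$ on $K$, and in particular every DSL action, satisfies
\[
B(S)\ge v(S)-\pi-\gamma\quad\text{for all }S\subseteq M,\qquad |\mu(a,z)-\pi|\le\gamma\quad\text{for all }z\in K .
\]
If $K$ contains the realized state, an agent who plays such an action may be counted as an informed DSL agent in Parts 2 and 3 of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Let $(1-\eta)\theta=\min_K u(a,\cdot)$. Comparison with abstention gives $\theta\ge0$. Suppose that no bid of $a$ accepts some probe $(S,p)$ with $v(S)-p>\theta$. The bid of Claim~\ref{clm:raise} then has utility above $(1-\eta)\theta$ in every state of $K$. It takes finitely many values, so it has a higher minimum than $a$, which is impossible. Hence $a$ accepts all such probes. This gives non-negative utility and the conclusion of Claim~\ref{clm:cover}, which are all that the proofs of Parts 2 and 3 use. It also gives
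\begin{equation}
\label{eq:shade}
B(S)\ge v(S)-\theta-\delta\quad\text{for all }S.
\end{equation}

If the agent wins $T$ in state $z$, then $B(T)+W_z(M\setminus T)\ge W_z(M)$, and so $\mu(a,z)\le V(z)$. By \eqref{eq:small} and \eqref{eq:shade},
\[
\theta-\eta H\ \le\ \mu(a,z)\ \le\ \theta+\delta\qquad\text{for all }z\in K.
\]
In particular $\theta\le\pi+\eta H$. All the stated bounds follow once we show $\theta\ge\pi-\delta$.

We may assume $\pi>\delta$. Let $c(S)$ be the least grid point strictly above $v(S)-\pi$. Then $c\le v$, so the probe stage never harms the bid $c$. In each state $z\in K$, some $S$ satisfies $c(S)+W_z(M\setminus S)>W_z(M)$. Therefore $c$ wins a bundle on which it is positive, and earns at least $\pi-\delta$ in the auction stage. Since $a$ is safety level, $\theta\ge\pi-\delta$.
\end{proof}

Thus, up to $\gamma$, such an agent's profit depends on her knowledge through the single number $\pi$. If she knows the state, she earns her Vickrey payoff against the submitted bids. If she cannot rule out being priced out, she keeps almost nothing.

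\subsection{Equilibrium}

When agents arrive one at a time, informed DSL profiles are easy to construct. Each agent observes something about the earlier bids, treats the later bids as unrestricted, and plays a DSL action, which exists by Theorem~\ref{thm:main}. When agents move simultaneously and their knowledge concerns one another's valuations, existence is a fixed-point problem.

\begin{definition}
A \emph{finite information structure} consists of a finite set of worlds and, for each agent, a partition of the worlds into cells, with a valuation attached to each cell. A strategy profile assigns an action to every cell of every agent. The knowledge set of a cell consists of the nature states that the other agents' strategies produce in its worlds. The profile is a \emph{DSL equilibrium} if the action of every cell is DSL on that cell's knowledge set.
\end{definition}

In each world, a DSL equilibrium induces an informed DSL profile. So Theorem~\ref{thm:main} applies to \emph{every} equilibrium in \emph{every} world. With a single world, these are all the pure Nash equilibria.

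\begin{theorem}
\label{thm:eq}
Suppose that $n\le L$, that all values lie in $\Grid(\delta)\cap[0,H]$, and that $\eta H<\delta$. Then in every finite information structure, the probed first-price auction has a DSL equilibrium in which each agent submits one cautious bid.
\end{theorem}

\begin{proof}
With $n\le L$ single bids we have $f=2^{-n}$. So the probe utility $\lambda(b)$ of a cautious bid does not depend on the other bids, and it is strictly increasing in each $b(S)$. Here $h=\max\{v-\delta,0\}$. Call $v(S)-b(S)$ the \emph{margin} of $S$, and define
\[
\pi(b)=\max\Big\{\delta,\ \max_S\big(v(S)-b(S)\big)\Big\}.
\]
For a cautious bid, $\pi(b)=\delta$ exactly when $b=h$.

\begin{claim}
\label{clm:same}
Fix an agent's valuation and a state $z$. All cautious bids $b$ with $\mu(b,z)=\pi(b)$ lead to the same allocation in the auction stage.
\end{claim}

\begin{proof}
For an allocation $Y$, let $\Phi(Y)$ be the agent's true value plus the total of the other bids. The total bid on $Y$ is $\Phi(Y)$ minus her margin, and so is at least $\Phi(Y)-\pi(b)$. On the chosen allocation $X$ it equals $\Phi(X)-\pi(b)$. It follows that $X$ maximizes $\Phi$, and that every maximizer of $\Phi$ maximizes the total bid and gives her the margin $\pi(b)$. Among bundles of equal margin, her ranking is the fixed order. So $X$ is selected from the maximizers of $\Phi$ by a rule that does not depend on $b$.
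\end{proof}

Call an assignment of cautious bids to all cells \emph{consistent} if every cell whose bid has $\pi(b)>\delta$ earns $\mu=\pi(b)$ in each of its worlds. Assigning $h$ to every cell is consistent. Among the finitely many consistent assignments, choose one that maximizes the sum of $\pi(b)$ over all cells, and subject to that, the sum of $\lambda(b)$.

Fix a cell, with bid $b$ and knowledge set $K$. By Part~1 of Theorem~\ref{thm:main} and transitivity, it suffices to show that no cautious bid $c\ne b$ beats $b$. Let $g=\min_K\mu(c,\cdot)$, which is a grid point.

Case 1: $\mu(b,z)<\pi(b)$ for some $z\in K$. Then $b=h$ and $\mu(h,z)=0$. A bundle with $h(S)>c(S)$ has margin $\delta$ under $h$, so $h$ does not win such a bundle in $z$. Claim~\ref{clm:merge}(ii), applied to the action $c$ and the bid $h$, gives $\mu(c,z)=0$. Since $\lambda(c)<\lambda(h)$, the bid $c$ has a lower minimum utility than $b$ and does not beat it.

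Case 2: $\mu(b,z)=\pi(b)$ for all $z\in K$. If $g<\pi(b)$, then $g\le\pi(b)-\delta$, and $c$ has a lower minimum utility than $b$ by \eqref{eq:small} and $\eta H<\delta$. So let $g\ge\pi(b)$, and let $d$ be the cautious bid $\max\{c,v-g\}$. By Claim~\ref{clm:merge}(ii), $d$ earns at least $g$ in every state of $K$. All its margins are at most $g$, so it earns exactly $g=\pi(d)$. By Claim~\ref{clm:same}, replacing $b$ by $d$ changes the allocation in no world, and so preserves consistency. The choice of the assignment now gives $g=\pi(b)$ and $\lambda(d)\le\lambda(b)$. If $c=d$, then $c$ is no better than $b$ in any state of $K$. If $c\ne d$, then $\lambda(c)<\lambda(b)$, and $c$ has a lower minimum utility. In neither case does $c$ beat $b$.
\end{proof}

The welfare guarantee does not depend on $L$, so $L$ can be taken as large as desired. It never limits the number of identities that an agent may use.

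\section{Discussion and Future Directions}

For DSL agents, the welfare loss from Sybil attacks can be made arbitrarily small without restricting what the attackers know. The amount of randomization needed is also arbitrarily small, but without it a factor of order $\sqrt m$ is lost.

The result has limits. The incentives created by the probe are exponentially small, so we rely on agents following DSL exactly. Like VCG, the auction solves winner determination exactly, and a bid may have exponential length. Ties are broken by order of submission. Finally, a nature state is a fixed vector of bids, as in \cite{GT}, so an early bidder does not reason about how her own bid influences later ones.

We leave several questions open:
\begin{itemize}
\item Can a polynomial-time mechanism guarantee a constant fraction of the optimal welfare for submodular or subadditive DSL agents with arbitrary knowledge?
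\item Is there an analogue of Theorem~\ref{thm:main} for mixed DSL actions, or for min-max regret?
\item Do DSL equilibria always exist when agents have budgets? Claim~\ref{clm:same} uses quasi-linearity.
\item What is the best welfare ratio in undominated strategies under Sybil attacks, as a function of $m$? Theorem~\ref{thm:undom} gives only a constant gap.
\end{itemize}

\appendix

\section{DSL with Partial Knowledge: Application to a Greedy Auction}
\label{app:greedy}

We show that Theorem~\ref{thm:det} is tight up to a factor of $\sqrt2$. The allocation rule is the greedy rule of \cite{LOS}, and equilibria of greedy auctions were studied in \cite{LB}. The closing count is that of \cite{LOS}, in the form given for multi-minded bidders in \cite{EG}. We add a bidding language in which a single bid can imitate any Sybil attack, and the treatment of arbitrary knowledge.

\begin{definition}
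An \emph{offer} is a pair $(S,p)$ with $S\ne\emptyset$ and $0<p\in\Grid(\delta)$. Its \emph{score} is $p/\sqrt{|S|}$. In the \emph{greedy first-price auction}, a bid is a finite set of finite sequences of offers, which contains the empty sequence and is closed under taking prefixes. A bid is \emph{willing} to take an offer if its purchases so far, followed by this offer, form one of its sequences. The auction goes through the offers that appear in the bids by decreasing score, with ties resolved by the fixed order on bundles. If $S$ is disjoint from everything sold so far, it is sold at price $p$ to the first willing bid, if there is one.
\end{definition}

Adding to the scan an offer that no bid is willing to take has no effect. So every offer has a well-defined turn.

\begin{theorem}
With quasi-linear agents, the greedy first-price auction is playable, and every informed DSL profile has welfare at least $(\OPT-m\delta)/\sqrt{2m}$.
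\end{theorem}

\begin{proof}
An agent's bids are consecutive in the list. By induction, whether they take an offer that reaches them, and which of them does, depends only on the sequence of offers they have jointly taken so far. The sequences that they would take in full form a finite set closed under prefixes. This set, submitted as a single bid, gives the agent the same purchases in every state. In particular, every action takes finitely many utility values.

If an action is non-negative on $K$, then in no state of $K$ does it take an offer priced above $\max_S v(S)$. So we may delete from its single bid all sequences that contain such an offer, or two overlapping bundles, without any effect on $K$. Only finitely many bids can result. By Lemma~\ref{lem:dsl}(b), the auction is playable.

Now fix an informed DSL profile with revenue $R$ and utilities $U_i\ge0$, and an optimal allocation $(O_i)$. Let $I=\{i:v_i(O_i)>U_i+\delta\}$. For $i\in I$, let $p_i>0$ be the largest grid point strictly below $v_i(O_i)-U_i$. At most $m$ of the bundles $O_i$ are non-empty, so
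\begin{equation}
\label{eq:greedy}
\OPT\le\sum_{i\in I}p_i+\sum_iU_i+m\delta .
\end{equation}

Let $i\in I$ and $o_i=(O_i,p_i)$. We claim that by the end of the turn of $o_i$, either an item of $O_i$ has been sold, or agent $i$ has bought something. Suppose not. Then no bid was willing to take $o_i$, so the one-term sequence $(o_i)$ is not in her single bid. Add it. In any state, either the run is unchanged, or she buys $O_i$ at price $p_i$ and nothing else, which gives her more than $U_i$. The second alternative occurs in the realized state, contradicting Lemma~\ref{lem:dsl}(a).

Charge each $i\in I$ to a sale $(T,q)$ provided by the claim. Its score is at least that of $o_i$, so $p_i\le q\sqrt{|O_i|/|T|}$. The bundles $O_i$ are disjoint, so at most $|T|$ of them meet $T$, and the only other agent who can be charged to this sale is its buyer. By the Cauchy--Schwarz inequality, the prices charged to the sale add up to at most
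\[
\frac{q}{\sqrt{|T|}}\sqrt{(|T|+1)\,m}\ \le\ q\sqrt{2m}.
\]
Hence $\sum_{i\in I}p_i\le\sqrt{2m}\,R$. The welfare equals $R+\sum_iU_i$, and the theorem follows from \eqref{eq:greedy}.
\end{proof}

\end{document}
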